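# A Descent Subgradient Method without Function Values for Strongly Quasiconvex Multiobjective Optimization

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We consider multiobjective problems on a closed convex set whose objectives are lower semicontinuous and strongly quasiconvex with modulus $\gamma$. Lara, Marcavillaca and Thang proved that a subgradient projection method converges to an efficient point of such a problem under a completeness assumption, which typically forces one point to minimize all the objectives. We remove this assumption by means of a new method. It uses only the directions of strong subgradients with parameter $\beta$, and no objective increases along its iterates. If the selected subgradients are bounded by a known constant $M$, the whole sequence converges to an efficient point. With $R=2M/(\beta\gamma)$, after $O((R/\varepsilon)^2\log^2(2R/\varepsilon))$ oracle calls the method returns a point within $\varepsilon$ of an efficient point that is at least as good as the starting point in every objective. The constant is absolute, and continuity is not required. In high dimension, every deterministic method needs a constant times $(R/\varepsilon)^2$ calls, even with function values. For $L$-Lipschitz objectives with $\beta L\le M$, a variant attains this order without logarithms.

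**KEYWORDS**

Multiobjective optimization; Subgradient methods; Strong quasiconvexity; Descent methods; Oracle complexity.

## 1. Introduction

Given a nonempty closed convex set $K\subseteq\mathbb R^n$ and $F=(f_1,\dots,f_m):K\to\mathbb R^m$, we study

$$\min_{x\in K}F(x).\tag{MOP}$$

Inequalities between vectors are componentwise. A point $\bar x\in K$ is *efficient* if no $x\in K$ satisfies $F(x)\le F(\bar x)$ and $F(x)\ne F(\bar x)$. It is *ideal* if $F(\bar x)\le F(x)$ for all $x\in K$. We write $E$ for the set of efficient points.

Subgradient methods for quasiconvex instances of (MOP) were studied in [2, 20]. For lower semicontinuous, strongly quasiconvex objectives, Lara, Marcavillaca and Thang [11, Theorem 3.6] proved that a projected method based on the strong subdifferential of [8] converges to an efficient point $\bar x$. Their method evaluates no objective, and their proof also gives $F(\bar x)\le F(x^k)$ for all $k$. This last property is what makes the problem multiobjective, since some efficient point can be found by minimizing $f_1$ alone. The price is a completeness assumption, called (A2) in [11]. It fails already for two squared distances, and without it their method may diverge (Remark 1).

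Other known results need more information or more regularity.

- For one locally Lipschitz strongly quasiconvex function, the projected subgradient method has squared error $O(1/k)$ [9, 13]. This applies to $\max_i(f_i-f_i(x^0))$, but then function values are needed and the iterates need not be monotone.
- The descent methods of [6, 18] use function values and local Lipschitz continuity.
- The gradient method of [3] avoids function values and bounds a stationarity measure.
- The method of [7] uses gradient directions and converges asymptotically to Pareto stationary points of smooth strongly convex objectives.
- The ordinal framework of [17] treats a single preference through comparisons.

Improving all objectives from directions alone is also an old theme in economics, in continuous time [4].

We show that (A2) can be removed without adding information or regularity. Assume that the objectives are lower semicontinuous and strongly quasiconvex, and that the selected subgradients have a known bound. Our main result, Theorem 3.6, gives a monotone method that uses only subgradient directions and converges to an efficient point. It comes within $\varepsilon$ of an efficient point dominating $x^0$ after $O(\varepsilon^{-2}\log^2(1/\varepsilon))$ oracle calls, independently of $n$ and $m$. For deterministic methods in high dimension, this is optimal up to the logarithms (Proposition 3.10). We know of no earlier complexity bound for this task without function values.

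The distance to the *limit* of the sequence obeys the same asymptotic bound for Hölder continuous objectives. Without continuity we obtain $O(\varepsilon^{-4}\log(1/\varepsilon))$ calls for that distance, using a longer line search (Proposition 3.8). For $K=\mathbb R^n$, convergence holds with no boundedness assumption (Corollary 3.7).

Several ingredients are borrowed. Null and serious steps go back to Wolfe [19]. Moving toward an auxiliary center is used in [1, 5, 15], and our center is updated with the weights of [10]. The new device deals with discontinuities. A subgradient taken very near the iterate may come from the far side of a jump, and it may then exclude the solutions we seek. We probe at growing distances, so that any successful probe certifies at least half of the subgradients collected in the current iteration. The rest are erased.

Section 2 fixes the notation. Section 3 contains the method, its analysis and the lower bound. Section 4 treats quadratic fractional problems, and Section 5 lists what remains open.

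## 2. Preliminaries and Basic Definitions

We use the Euclidean norm. The closed ball is $\mathbb B(x,r)$, the projection onto $K$ is $P_K$, and $\operatorname{diam}\emptyset=0$. We abbreviate lower semicontinuous to lsc. For $t>0$, $\pi(x,c,t)$ denotes the point of the segment $[x,c]$ at distance $\min\{t,\|c-x\|\}$ from $x$.

A function $h:K\to\mathbb R$ is *strongly quasiconvex* with modulus $\gamma>0$ [16] if, for $y,z\in K$ and $\lambda\in[0,1]$,

$$h(\lambda z+(1-\lambda)y)\le\max\{h(y),h(z)\}-\lambda(1-\lambda)\frac\gamma2\|z-y\|^2.\tag{2.1}$$

For $\beta>0$, the *strong subdifferential* $\partial^K_{\beta,\gamma}h(y)$ of [8] consists of the vectors $\xi$ such that, for all $z\in K$ and $\lambda\in[0,1]$,

$$\max\{h(z),h(y)\}\ge h(y)+\frac\lambda\beta\langle\xi,z-y\rangle+\frac\lambda2\Big(\gamma-\frac\lambda\beta-\lambda\gamma\Big)\|z-y\|^2.\tag{2.2}$$

**Lemma 2.1.** ([8, Corollary 38(a) and Proposition 40]) *Let $h:K\to\mathbb R$ be lsc and strongly quasiconvex with modulus $\gamma$, and let $y\in K$. Then $\partial^K_{\beta,\gamma}h(y)\neq\emptyset$, and each of its elements $\xi$ satisfies*

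$$z\in K,\ h(z)\le h(y)\implies\langle\xi,z-y\rangle\le-\frac{\beta\gamma}2\|z-y\|^2.\tag{2.3}$$

If $h$ is strongly convex with modulus $\gamma$ and $\zeta$ is an ordinary subgradient at $y$, then $\beta\zeta\in\partial^K_{\beta,\gamma}h(y)$. This follows from $\max\{h(z),h(y)\}\ge h(y)+\lambda(h(z)-h(y))$.

## 3. A Subgradient Method

We fix $\beta>0$ and work with two assumptions.

**(A1)** Each $f_i:K\to\mathbb R$ is lsc and strongly quasiconvex with modulus $\gamma_i>0$. We put $\gamma:=\min_i\gamma_i$.

**(B)** An oracle call at $y\in K$ returns vectors $\xi_i(y)\in\partial^K_{\beta,\gamma_i}f_i(y)$, $i=1,\dots,m$. There is a known $M>0$ with $\|\xi_i(y)\|\le M$ for all $y$ and $i$.

Put $R:=2M/(\beta\gamma)$ and $g_i(y):=\xi_i(y)/\|\xi_i(y)\|$, with $g_i(y):=0$ if $\xi_i(y)=0$. Then $\|g_i(y)\|\le1$, and (2.3) gives

$$z\in K,\ f_i(z)\le f_i(y)\implies\langle g_i(y),z-y\rangle\le-\frac1R\|z-y\|^2.\tag{3.1}$$

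Any two points of $K$ can be ordered by $f_1$, so (3.1) implies $\operatorname{diam}K\le R$. Unbounded sets are treated in Corollary 3.7.

For $x\in K$, define the closed convex set

$$D(x):=\{z\in K:F(z)\le F(x)\}.$$

**Lemma 3.1.** *Assume (A1) and let $x\in K$.*

*(a) $x\in E$ if and only if $D(x)=\{x\}$.*

*(b) Let $\omega\ge0$. If $W:=\{z\in K:f_i(z)\le f_i(x)-\omega\ \forall i\}$ has diameter at most $\delta$, then $D(x)\subseteq\mathbb B(x,\max\{2\delta,4\sqrt{\omega/\gamma}\})$.*

*Proof.* Let $z\in D(x)$ and $d:=\|z-x\|>0$. By (2.1), the points $x+\frac14(z-x)$ and $x+\frac34(z-x)$ improve every objective, relative to $x$, by at least $3\gamma d^2/32$. This proves the nontrivial implication in (a). If $d>4\sqrt{\omega/\gamma}$, both points belong to $W$, so $d/2\le\delta$. ∎

### 3.1. The Algorithm

Let $c\in K$ and $\theta>0$. We call $w\in K$ *$(c,\theta)$-free* if

$$\langle g_i(w),c-w\rangle<-\theta\|c-w\|\qquad\text{for all }i.$$

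Otherwise $w$ is *$(c,\theta)$-blocked*, and any index violating the inequality is a *blocking index*. The point $c$ itself is always blocked.

The method keeps a list of *cuts* and *centers*. To *make cut number $j$* at a $(c_{j-1},\theta)$-blocked point $w_j$, choose a blocking index $i_j$ and set

$$c_j:=P_K\Big(c_{j-1}-\frac R{j+1}\,\zeta_j\Big),\qquad\zeta_j:=g_{i_j}(w_j)+\frac2R(c_{j-1}-w_j).\tag{3.2}$$

The cut is *valid for* $z\in K$ if $f_{i_j}(z)\le f_{i_j}(w_j)$.

The iterations are grouped into stages $s=1,2,\dots$. Fix integers $b_s\ge4s^2$ and put

$$\theta_s:=2^{-s},\qquad N_s:=4^s,\qquad\tau_s:=2^{-b_s}R,\qquad\eta_s:=(N_s)^s\tau_s=2^{2s^2-b_s}R\le4^{-s^2}R.$$

---

**Algorithm 1** Descent method without function values

**Step 0.** Take $x^0\in K$. Set $c_0:=x^0$, $v:=0$, $s:=1$ and $k:=0$.

**Step 1.** Set $u:=x^k$ and $w:=c_v$. Do the following $b_s$ times: if $(u+w)/2$ is $(c_v,\theta_s)$-free, it replaces $u$; otherwise it replaces $w$. Then set $y^k:=u$, make cut number $v+1$ at $w$, and set $p:=2$.

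**Step 2.** If $v+p-1=N_s$, set $x^{k+1}:=y^k$ and $\hat x^s:=y^k$, increase $s$ by one, and go to Step 4.

**Step 3.** Let $w:=\pi(y^k,c_{v+p-1},p^s\tau_s)$. If $w$ is $(c_{v+p-1},\theta_s)$-blocked, make cut number $v+p$ at $w$, increase $p$ by one, and go to Step 2. Otherwise set $x^{k+1}:=w$ and $v:=v+\lfloor p/2\rfloor$.

**Step 4.** Erase all cuts and centers with numbers greater than $v$. Increase $k$ by one and go to Step 1.

---

An iteration is *closing* if it defines $x^{k+1}$ in Step 2, and *securing* if it does so in Step 3. We write $v_k$ for the value of $v$ at the start of iteration $k$. The point $\hat x^s$ is the output of stage $s$.

**Remark 1.** We compare our assumptions with those of [11], where (A1) is the same.

(i) Assumption (A2) of [11] requires that every sequence $\{z^k\}$ of nonefficient points admit a point $z$ with $F(z)\le F(z^k)$ for all $k$. Suppose that $F$ is continuous and $K\setminus E$ is dense in $K$. Applying (A2) to a dense sequence gives $F(z)\le F(x)$ for all $x\in K$. Thus (A2) fails for $\|x-e_1\|^2$ and $\|x+e_1\|^2$ on the unit disc of $\mathbb R^2$.

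(ii) One cannot drop (A2) and keep the iteration of [11], which is
$$x^{k+1}=(1-\rho_k)x^k+\rho_kP_K\Big(x^k-\frac{\alpha_k}{\max_i\|\xi_i^k\|}\sum_i\lambda_i^k\xi_i^k\Big)$$
with arbitrary positive weights summing to one. Take $K=[0,1]$, $f_1=x^2$, $f_2=(x-1)^2$, $\beta=1$, $\xi_i=f_i'$, $\rho_k=1/2$ and $\alpha_k=1/(k+2)$. Then $x^{k+1}-\lambda_2^k=(1-t_k)(x^k-\lambda_2^k)$ with $t_k\in[\alpha_k/2,\alpha_k]$. If $\lambda_2^k$ alternates between $1/4$ and $3/4$ on sufficiently long blocks, the sequence diverges.

(iii) Assumption (C2) of [11] bounds the entire strong subdifferential. The analysis there uses only the selected subgradients, as in (B). The distinction matters, because adding a normal vector of $K$ to a strong subgradient gives another one. We do not need the interiority condition (C1) of [11].

### 3.2. Convergence Analysis

In this subsection (A1) and (B) are assumed, except in Corollary 3.7. We first show that a free point is better than a whole ball around the point of departure.

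**Proposition 3.2.** *Let $x,c\in K$, and let $y\in[x,c]\setminus\{x\}$ be $(c,\theta)$-free. Then*
$$f_i(y)<f_i(w)\qquad\text{for all }i\text{ and all }w\in K\cap\mathbb B(x,\theta\|y-x\|).$$

*Proof.* The vector $x-y$ is a negative multiple of $c-y$, so $\langle g_i(y),x-y\rangle>\theta\|x-y\|$. Hence
$$\langle g_i(y),w-y\rangle>\theta\|x-y\|-\|w-x\|\ge0.$$
By (3.1), $f_i(w)\le f_i(y)$ is impossible. ∎

Next, valid cuts locate points near the center.

**Proposition 3.3.** *Suppose that cut number $j$ is made with $\theta\le j^{-1/2}$. Then $\|c_j-c_{j-1}\|\le3R/(j+1)$. If the cut is valid for $z\in K$, then*

$$j(j+1)\|c_j-z\|^2\le(j-1)j\|c_{j-1}-z\|^2+10R^2.\tag{3.3}$$

*In particular, if cuts $1,\dots,J$ are made in this way and are all valid for $z$, then*

$$\|c_J-z\|\le\frac{4R}{\sqrt{J+1}}.\tag{3.4}$$

*Proof.* Since $\operatorname{diam}K\le R$, we have $\|\zeta_j\|\le3$, which gives the first assertion. Put $c:=c_{j-1}$ and
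$$\psi(u):=\langle g_{i_j}(w_j),u-w_j\rangle+\frac1R\|u-w_j\|^2.$$
Validity and (3.1) give $\psi(z)\le0$. With $t:=\|c-w_j\|$, the blocking inequality gives
$$\psi(c)\ge-\frac t{\sqrt j}+\frac{t^2}R\ge-\frac R{4j}.$$
Moreover, $\psi(z)=\psi(c)+\langle\zeta_j,z-c\rangle+\|z-c\|^2/R$. Therefore
$$\langle\zeta_j,c-z\rangle\ge\frac1R\|c-z\|^2-\frac R{4j}.$$
As $P_K$ is nonexpansive,
$$\|c_j-z\|^2\le\frac{j-1}{j+1}\|c-z\|^2+\frac{R^2}{2j(j+1)}+\frac{9R^2}{(j+1)^2}.$$
Multiplying by $j(j+1)$ yields (3.3). Summation gives $\|c_J-z\|^2\le10R^2/(J+1)$ for $J\ge1$. For $J=0$, (3.4) follows from $\operatorname{diam}K\le R$. ∎

For $x\in K$ and $\eta>0$, let
$$V(x,\eta):=\{z\in K:F(z)\le F(w)\ \text{ for all }w\in K\cap\mathbb B(x,\eta)\}.$$
This set may be empty. We write $V_s:=V(\hat x^s,\eta_s)$.

**Proposition 3.4.** *Algorithm 1 is well defined and has the following properties.*

*(a) $F(x^{k+1})\le F(y^k)\le F(x^k)$ and $\operatorname{diam}D(x^k)\le8R/\sqrt{v_k+1}$ for all $k$.*

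*(b) Stage $s$ ends after at most $(b_s+3)N_s$ oracle calls.*

*(c) $\operatorname{diam}V_s\le8R\,2^{-s}$.*

*Proof.* Every iteration of stage $s$ starts with $v<N_s$. This is true initially and after a closing iteration. In a securing iteration, $v+\lfloor p/2\rfloor\le v+p-1<N_s$. Thus each cut made in stage $s$ has a number $j\le N_s$, so $\theta_s\le j^{-1/2}$. Cuts are erased only from the end of the list, so Proposition 3.3 always applies to the current list.

Throughout Step 1, $w$ is blocked and $u$ is either $x^k$ or a free point of $[x^k,c_v]$. At the end of that step, $\|u-w\|\le\tau_s$. Together with Step 3, this shows that the cuts made in iteration $k$ satisfy

$$\|w_{v_k+q}-y^k\|\le q^s\tau_s,\qquad q\ge1.\tag{3.5}$$

(a) Monotonicity follows from Proposition 3.2. We claim that cuts $1,\dots,v_k$ are valid for every point of $D(x^k)$. Since these sets are nested, it suffices to check the cuts retained by a securing iteration.

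In such an iteration $x^{k+1}$ is free. It therefore differs from the center, and $\|x^{k+1}-y^k\|=p^s\tau_s$. For $q\le p/2$, (3.5) gives
$$\|w_{v_k+q}-y^k\|\le2^{-s}p^s\tau_s=\theta_s\|x^{k+1}-y^k\|.$$
By Proposition 3.2, $F(x^{k+1})\le F(w_{v_k+q})$. This proves the claim, and (3.4) bounds the diameter.

(b) A securing iteration with final counter $p$ uses at most $b_s+p$ calls. It increases $v$ by $q=\lfloor p/2\rfloor\ge1$, and $b_s+p\le(b_s+3)q$. Since $v<N_s$, the stage has finitely many securing iterations. If $v$ is the value at its closing iteration, they cost at most $(b_s+3)v$ calls in total. The closing iteration costs at most $b_s+N_s-v$. The sum is at most $(b_s+3)N_s$.

(c) Consider the $N_s$ cuts present when stage $s$ closes. The first $v$ are valid on $D(\hat x^s)\supseteq V_s$. By (3.5), the others were made at points of $\mathbb B(\hat x^s,\eta_s)$, so they are valid on $V_s$ as well. Now apply (3.4). ∎

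The next result turns a bound on $V(x,\eta)$ into proximity to an efficient point. It needs no continuity, and it applies also when $V(x,\eta)$ is empty.

**Proposition 3.5.** *Suppose that $\operatorname{diam}V(x,\eta)\le\delta$, and put $r:=\max\{2\delta,2\sqrt{R\eta}\}$. Then $V(x,\eta)\subseteq\mathbb B(x,r)$, and $\mathbb B(x,r)$ contains a point of $E\cap D(x)$.*

*Proof.* Let $a_i$ minimize $f_i$ on $K\cap\mathbb B(x,\eta)$, and put $\ell_i:=f_i(a_i)$. Then $V:=V(x,\eta)=\{z\in K:f_i(z)\le\ell_i\ \forall i\}$. We claim that

$$z\in K,\ \|z-x\|>2\sqrt{R\eta}\implies f_i\Big(\frac{x+z}2\Big)<\max\{f_i(z),\ell_i\}\quad\text{for all }i.\tag{3.6}$$

Put $u:=(x+z)/2$ and suppose that the conclusion fails for some $i$. Applying (3.1) at $u$ to $z$ and to $a_i$ gives
$$\langle g_i(u),z-u\rangle\le-\frac{\|z-x\|^2}{4R},\qquad\langle g_i(u),a_i-u\rangle\le0.$$
Since $(z-u)+(a_i-u)=a_i-x$, adding these inequalities yields $\|z-x\|^2/(4R)\le\|a_i-x\|\le\eta$. This contradiction proves (3.6).

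If $z\in V$ and $\|z-x\|>2\sqrt{R\eta}$, then $u\in V$ by (3.6), so $\|z-x\|\le2\delta$. Hence $V\subseteq\mathbb B(x,r)$.

Now consider the Chebyshev function $\varphi:=\max_i(f_i-\ell_i)$. It is lsc and strongly quasiconvex, so it has a unique minimizer $z$ on the compact convex set $D(x)$. Every point of $D(z)$ is also such a minimizer. Thus $D(z)=\{z\}$ and $z\in E$.

If $\|z-x\|\le2\sqrt{R\eta}$, we are done. Otherwise, since $u\in D(x)$, (3.6) gives
$$\varphi(z)\le\varphi(u)<\max\{\varphi(z),0\}.$$
Hence $\varphi(z)<0$, and $z\in V\subseteq\mathbb B(x,r)$. ∎

We can now prove the main result. As in [11], let $\Omega:=\bigcap_kD(x^k)$.

**Theorem 3.6.** *Assume (A1) and (B). For every $x^0\in K$, Algorithm 1 has the following properties.*

*(a) $F(x^{k+1})\le F(x^k)$ for all $k$, and $\{x^k\}_k$ converges to an efficient point $\bar x\in\Omega$.*

*(b) For every $s$ there is $z^s\in E$ such that*
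$$F(z^s)\le F(\hat x^s)\le F(x^0),\qquad\|\hat x^s-z^s\|\le16R\,2^{-s}.$$
*If $b_s=4s^2$, then $\hat x^s$ is obtained within $10s^24^s$ oracle calls. Thus accuracy $\varepsilon\in(0,R]$ requires*
$$O\Big(\frac{R^2}{\varepsilon^2}\log^2\frac{2R}\varepsilon\Big)$$
*calls, with an absolute constant.*

*(c) If $F$ is continuous on $K$, then $\Omega=\{\bar x\}$. If $F$ is Hölder continuous on $K$ and $b_s=4s^2$, then for all large $t$ the current iterate after $t$ calls is within $O(R\log t/\sqrt t)$ of $\bar x$. The Hölder data need not be known.*

*Proof.* (a) By Proposition 3.4(a), $F(x^{k+1})\le F(x^k)$, so the closed sets $D(x^k)$ are nested. If their diameters tend to zero, then $\{x^k\}_k$ converges.

Suppose instead that $\operatorname{diam}D(x^k)\ge\delta>0$ for all $k$. Then $\{v_k\}_k$ is bounded by Proposition 3.4(a), so all but finitely many iterations are closing. The tail of the sequence is therefore $\hat x^s,\hat x^{s+1},\dots$, and $\hat x^{s+1}$ is obtained from $\hat x^s$ by Step 1 alone.

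If $\theta_{s+1}\|\hat x^{s+1}-\hat x^s\|\ge\eta_s$, Proposition 3.2 gives $D(\hat x^{s+1})\subseteq V_s$. By Proposition 3.4(c), this is impossible once $8R\,2^{-s}<\delta$. Consequently, for all large $s$,
$$\|\hat x^{s+1}-\hat x^s\|<2^{s+1}\eta_s\le2^{s+1}4^{-s^2}R.$$
These bounds are summable, so the sequence converges in this case too. Its limit $\bar x$ belongs to every closed set $D(x^k)$.

Suppose that $\bar x\notin E$. By Lemma 3.1(a), there is $z\in D(\bar x)\setminus\{\bar x\}$. Choose two distinct points $z',z''$ in the open segment between $\bar x$ and $z$. By (2.1), $\max\{f_i(z'),f_i(z'')\}<f_i(\bar x)$ for all $i$. By lower semicontinuity, these inequalities persist when $\bar x$ is replaced by any point of $K$ in some ball around $\bar x$. That ball contains $\mathbb B(\hat x^s,\eta_s)$ for large $s$. Thus $z',z''\in V_s$ for all large $s$, contradicting Proposition 3.4(c).

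(b) Apply Proposition 3.5 with $\delta=8R\,2^{-s}$, noting that $2\sqrt{R\eta_s}\le2R\,2^{-s^2}$. For $b_s=4s^2$, Proposition 3.4(b) bounds the number of calls by
$$\sum_{r=1}^s(4r^2+3)4^r\le10s^24^s.$$
For accuracy $\varepsilon$, take $s=\lceil\log_2(16R/\varepsilon)\rceil$.

(c) Let $\omega(\cdot)$ be a common modulus of continuity of the $f_i$ on the compact set $K$. The set $W$ of Lemma 3.1(b), with $x=\hat x^s$ and $\omega=\omega(\eta_s)$, is contained in $V_s$. Hence
$$D(\hat x^s)\subseteq\mathbb B\Big(\hat x^s,\ \max\big\{16R\,2^{-s},\,4\sqrt{\omega(\eta_s)/\gamma}\big\}\Big).$$
The radius tends to zero, so $\Omega=\{\bar x\}$.

In the Hölder case, $\eta_s\le4^{-s^2}R$ shows that the radius equals $16R\,2^{-s}$ for large $s$. Every later iterate is then within $32R\,2^{-s}$ of $\bar x$. If exactly $s$ stages are complete after $t$ calls, then $t\le10(s+1)^24^{s+1}$. This implies $2^{-s}=O(\log t/\sqrt t)$. ∎

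For convergence alone, $K$ may be unbounded and $M$ need not be known.

**Corollary 3.7.** *Assume (A1), and suppose that the strong subgradients returned by the oracle are bounded on bounded subsets of $K$. This is automatic if $K=\mathbb R^n$. Then a restarted version of Algorithm 1, which uses no function values and no prior bound on the subgradients, has property (a) of Theorem 3.6.*

*Proof.* Put $r_0:=2\|\xi_1(x^0)\|/(\beta\gamma)$ and $K_0:=K\cap\mathbb B(x^0,r_0)$. By (2.3), $D(x^0)\subseteq K_0$. Thus replacing $K$ by $K_0$ changes neither $D(x)$ nor the efficiency of $x$, for $x\in D(x^0)$. Strong subgradients relative to $K$ remain so relative to $K_0$.

Run Algorithm 1 on $K_0$ with a positive guess $M\ge2\|\xi_1(x^0)\|$, so that $\operatorname{diam}K_0\le R$. Whenever the oracle returns a vector of norm greater than $M$, double $M$ and restart from the current iterate. There are finitely many restarts. Propositions 3.2–3.4 and the proof of Theorem 3.6(a) use only the diameter bound and (3.1) at queried points. Hence every run is monotone, and the last run converges as claimed.

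Finally, let $K=\mathbb R^n$. A real-valued quasiconvex function is bounded above on a cube by its largest value at a vertex. An lsc function is bounded below there. For $\xi=\xi_i(y)\ne0$, take $\lambda=1$ and $z=y+\xi/\|\xi\|$ in (2.2). This gives $\|\xi\|\le\frac12+\beta|f_i(z)-f_i(y)|$, which is bounded on bounded sets. ∎

### 3.3. Further Rates and a Lower Bound

The point $z^s$ in Theorem 3.6(b) may depend on $s$. With a longer bisection, we can bound the distance to the limit itself without assuming continuity.

**Proposition 3.8.** *Assume (A1) and (B), and take $b_s=7s4^s$. Then $\|\hat x^s-\bar x\|\le16R\,2^{-s}$ for all $s$, and $\hat x^s$ is obtained within $9s16^s$ calls. Thus, for $\varepsilon\in(0,R]$, a point within $\varepsilon$ of $\bar x$ is obtained in $O((R/\varepsilon)^4\log(2R/\varepsilon))$ calls.*

*Proof.* The count follows from Proposition 3.4(b). Let $A_s$ be the supremum of the distances from $\hat x^s$ to later iterates. Theorem 3.6(a) gives $A_s\to0$.

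Fix $s$ and put $\Delta(x):=\|x-\hat x^s\|+\eta_s$. Consider the first $N_s$ iterations of stage $s+1$, or the whole stage if it is shorter. Each consists of two possibly trivial moves, $x^k\to y^k\to x^{k+1}$. Call a move $x\to y$ *long* if $\theta_{s+1}\|y-x\|\ge\Delta(x)$. Any other move satisfies $\Delta(y)\le2^{s+2}\Delta(x)$. So, until a long move occurs,
$$\Delta\le2^{2(s+2)N_s}\eta_s\le2^{2s^2-s4^s}R\le2^{-s}R.$$
There are three cases.

- A long move $x\to y$ occurs. Propositions 3.2, 3.4(c) and 3.5 give $D(y)\subseteq V_s\subseteq\mathbb B(\hat x^s,16R\,2^{-s})$. Hence $A_s\le16R\,2^{-s}$.
- No long move occurs, and there are $N_s$ securing iterations. Afterwards $v\ge N_s$, so Proposition 3.4(a) gives $A_s\le9R\,2^{-s}$.
- No long move occurs, and the stage closes. Then $A_s\le R\,2^{-s}+A_{s+1}$.

In all cases, $B_s:=\max\{A_s-16R\,2^{-s},0\}$ satisfies $B_s\le B_{s+1}$. Since $B_s\to0$, every $B_s$ is zero. ∎

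For Lipschitz objectives, neither bisection nor erasure is necessary. Suppose that every $f_i$ is $L$-Lipschitz on $K$, with $L>0$ known.

---

**Algorithm 2** Lipschitz variant

Take $x:=x^0\in K$. For $s=0,1,2,\dots$, do the following.

**Step 1.** Set $r_s:=2^{-s}R$, $j:=4^s$, $J:=4^{s+5}$, $\theta:=J^{-1/2}$, $\delta_s:=\gamma r_s^2/(64L)$ and $c_j:=x$.

**Step 2.** While $j<J$, let $w:=\pi(x,c_j,\delta_s)$. If $w$ is $(c_j,\theta)$-free, set $x:=w$. Otherwise make cut number $j+1$ at $w$ and increase $j$ by one.

---

**Proposition 3.9.** *Assume (A1), (B) and the Lipschitz condition above. No objective increases along the iterates of Algorithm 2, and they converge to an efficient point $\bar x$. For $\varepsilon\in(0,R]$, a point within $\varepsilon$ of $\bar x$ is obtained after*
$$O\Big(\frac{R^2+RL/\gamma}{\varepsilon^2}\Big)$$
*calls. If $\beta L\le M$, this is $O(R^2/\varepsilon^2)$.*

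*Proof.* Monotonicity follows from Proposition 3.2.

A free probe decreases the distance from $x$ to the center by $\delta_s$. This distance is zero at the start of a stage. By Proposition 3.3, the cuts of the stage increase it by at most $3R\ln1024<21R$ in total. Stage $s$ therefore uses at most
$$J+\frac{21R}{\delta_s}=\Big(1024+\frac{1344L}{\gamma R}\Big)4^s\tag{3.7}$$
calls.

We show by induction that $D(x)\subseteq\mathbb B(x,r_s)$ at the start of stage $s$. For $s=0$ this follows from $\operatorname{diam}K\le R$. Let $x^+$ be the last iterate of stage $s$, and put $\omega:=L\delta_s=\gamma r_s^2/64$.

Each cut of the stage is made within $\delta_s$ of an iterate, so $f_{i_j}(w_j)\ge f_{i_j}(x^+)-\omega$. All these cuts are thus valid on
$$W:=\{z\in K:f_i(z)\le f_i(x^+)-\omega\ \forall i\}.$$
With $j_0:=4^s$, the induction hypothesis gives $W\subseteq\mathbb B(c_{j_0},r_s)$. Summing (3.3), we find for $z\in W$ that
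$$J(J+1)\|c_J-z\|^2\le(j_0+1)R^2+10R^2(J-j_0)\le10R^2J.$$
Hence $\|c_J-z\|\le r_s/8$ and $\operatorname{diam}W\le r_s/4$. Lemma 3.1(b) gives $D(x^+)\subseteq\mathbb B(x^+,r_s/2)$, completing the induction.

The nested compact sets $D(x)$ therefore shrink to a point $\bar x$. Since $D(\bar x)=\{\bar x\}$, it is efficient. Summing (3.7) until $r_s\le\varepsilon$ gives the count. Finally, $\beta L\le M$ means $L/\gamma\le R/2$. ∎

To show that the exponent $2$ cannot be improved, we adapt the classical resisting oracle of Nemirovski and Yudin [14].

**Proposition 3.10.** *Fix $\beta,\gamma,M>0$ and integers $m,T\ge1$. Let $K=\mathbb B(0,R/4)\subseteq\mathbb R^{2T}$. Consider any deterministic method that makes at most $T$ oracle calls and also receives the values of $F$ at the queried points. There is an instance satisfying (A1) and (B), with $(M/\beta)$-Lipschitz objectives, for which its output is at distance at least $R/(8\sqrt T)$ from $E$.*

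*Proof.* Put $n:=2T$ and $G:=M/(2\beta)$, so that $G/\gamma=R/4$. For $\sigma\in\{-1,1\}^n$, let every objective equal
$$f_\sigma(x):=G\max_j\sigma_jx_j+\frac\gamma2\|x\|^2.$$
This function is strongly convex with modulus $\gamma$ and is $2G$-Lipschitz on $K$. For a maximizing index $j$, the vector $\beta(G\sigma_je_j+\gamma x)$ is a strong subgradient of norm at most $M$. The only efficient point is the minimizer $-G\sigma/(\gamma n)$.

At each new query $x$, choose a coordinate $j$ maximizing $|x_j|$ among those whose sign is not yet fixed. Fix $\sigma_j$ so that $\sigma_jx_j=|x_j|$. Whatever the remaining signs are, the maximum in $f_\sigma(x)$ is attained at a fixed coordinate. Answer using such a coordinate.

At the end, at least $T$ signs are undetermined. Two opposite completions agree with all the answers, and their minimizers are at least $2G\sqrt T/(\gamma n)=R/(4\sqrt T)$ apart. The output is at least half that distance from one of them. ∎

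## 4. Applications to Quadratic Fractional Programming

We return to the model of [11, Section 4.1]. Let $K$ be compact and convex, and let
$$f_i(x)=\max_{j\in\mathcal J}\frac{q_{ij}(x)}{l_{ij}(x)},$$
where $\mathcal J$ is finite. Each $q_{ij}$ is quadratic with Hessian at least $\mu I$, where $\mu>0$. Each $l_{ij}$ is affine, with $0<M_1\le l_{ij}\le M_2$ on $K$. Put
$$\chi_{ij}(y):=\nabla q_{ij}(y)-\frac{q_{ij}(y)}{l_{ij}(y)}\nabla l_{ij},$$
and let $Z>0$ bound all the norms $\|\chi_{ij}(y)\|$ on $K$.

By [11, Remark 1 and Corollary 4.4], which build in part on [12], $f_i$ is strongly quasiconvex with modulus $\gamma=\mu/M_2$. Moreover, $(\beta/M_2)\chi_{ij}(y)\in\partial^K_{\beta,\gamma}f_i(y)$ whenever $j$ attains the maximum at $y$.

**Corollary 4.1.** *For this problem and any $x^0\in K$, Algorithm 1 is monotone and converges to an efficient point $\bar x$ with $F(\bar x)\le F(x^0)$. With $b_s=4s^2$ and $0<\varepsilon\le2Z/\mu$, it comes within $\varepsilon$ of $E\cap D(x^0)$ after*
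$$O\Big(\frac{Z^2}{\mu^2\varepsilon^2}\log^2\frac{4Z}{\mu\varepsilon}\Big)$$
*calls. Algorithm 2 comes within $\varepsilon$ of its own efficient limit after $O\big(M_2Z^2/(M_1\mu^2\varepsilon^2)\big)$ calls.*

*Proof.* Assumption (B) holds with $M=\beta Z/M_2$, so $R=2Z/\mu$. Since $\nabla(q_{ij}/l_{ij})=\chi_{ij}/l_{ij}$, we may take $L=Z/M_1$. Apply Theorem 3.6 and Proposition 3.9. ∎

These guarantees do not require an ideal point. The bound for Algorithm 1 has no factor $M_2/M_1$.

## 5. Conclusions

For lsc strongly quasiconvex objectives with bounded selected subgradients, the completeness assumption of [11] is unnecessary once the iteration is redesigned. Subgradient directions suffice for a monotone method that converges to an efficient point. In the deterministic, dimension-free setting, the absence of function values costs at most a squared logarithm in reaching an efficient point that dominates the starting point. It costs only a constant factor for $L$-Lipschitz objectives with $\beta L\le M$.

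Two gaps remain for discontinuous objectives. We do not know whether the logarithms in Theorem 3.6(b) are necessary. We also do not know whether the exponent $4$ in Proposition 3.8, which concerns the distance to the limit, can be lowered to $2$. The constants have not been optimized, and the methods have not been tested numerically.
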